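# Spacing ratios in the orthogonal to unitary crossover: exact large-N distribution and sharp rates of approach to the unitary limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Gaussian orthogonal to unitary crossover, the distribution of the ratio of consecutive level spacings is known exactly for $3\times3$ matrices. We treat matrices of arbitrary dimension $N$ and let $N\to\infty$ with $\Lambda=\sqrt N\lambda>0$ fixed, where $\lambda$ is the symmetry-breaking parameter. The ensemble-averaged ratio distribution converges in total variation to an integral of Fredholm Pfaffians. We then determine how the limiting distributions approach the unitary one as $\Lambda\to\infty$. At a fixed energy inside the spectrum, the corrections of orders $\Lambda^{-4}$ and $\Lambda^{-6}$ cancel, and the deviation is of exact order $\Lambda^{-8}$. We compute its coefficient and prove the signs of the corrections to the two standard averages. When ratios are collected from the entire spectrum, the deviation is instead of exact order $\Lambda^{-3}$. The $3\times3$ formula approaches its own unitary limit as $\lambda^{-6}$, so no linear rescaling of its parameter reproduces either rate.

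## I. Introduction

Random matrix theory describes the local spectral fluctuations of many quantum chaotic systems using little more than their symmetries [1]. The Gaussian orthogonal ensemble (GOE) applies to spinless systems with time-reversal invariance, and the Gaussian unitary ensemble (GUE) applies when that invariance is absent. Weak violations are described by the crossover ensemble of Pandey and Mehta [2]. Its bulk correlations also arise in Laguerre and Jacobi ensembles [3], and Eisley and Zhang have recently proved gap universality for its Wigner analogues [4].

A convenient probe of these fluctuations is the ratio $r$ of adjacent spacings, or $\tilde r=\min(r,1/r)$, which requires no unfolding. It was introduced by Oganesyan and Huse [5], and Atas *et al.* derived surmises for the invariant ensembles [6]. Nishigaki characterized the large-$N$ GUE distribution by differential equations [7]. He also found that the $N^{-2}$ correction to the ratio distribution cancels in the circular unitary ensemble [8]. For spacing distributions in circular ensembles, Forrester and Shen expressed the $N^{-2}$ correction as a second derivative of the limit [9].

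For the crossover, the large-$N$ distribution of a single spacing has been computed from a Fredholm determinant [10], and phenomenological formulas for the ratio have been proposed [11]. Sarkar, Kothiyal, and Kumar obtained the exact ratio distribution and the averages $\langle r\rangle$, $\langle\tilde r\rangle$ for $N=3$ [12]. They observed numerically that the center of a large spectrum crosses over faster than its edges. As an approximation, they fitted entire spectra by their formula, with an effective parameter that is proportional to $\sqrt N\lambda$ when the latter is small.

In this paper we extend their exact distribution to every $N$ and to $N\to\infty$ with $\Lambda=\sqrt N\lambda$ fixed (Theorem 1). This step uses standard Pfaffian methods. Our main results concern the subsequent limit $\Lambda\to\infty$. At a fixed bulk energy we prove a $\Lambda^{-8}$ law with an explicit coefficient (Theorem 2). For the entire spectrum we prove a $\Lambda^{-3}$ law with a nonzero coefficient (Theorem 3). All statements concern ensemble averages in the Gaussian model, and $N\to\infty$ is taken first.

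Section II describes the model. Section III gives the exact distributions, and Sec. IV the estimates needed to expand them. Sections V and VI treat the bulk and the entire spectrum, respectively. Section VII concludes.

## II. Matrix model and its level correlations

We consider the $N\times N$ matrix
$$H=\frac{H_1+\lambda H_2}{\sqrt{1+\lambda^2}},\qquad \lambda>0,\tag{1}$$
where $H_1$ is real symmetric and $H_2$ is complex Hermitian. They are independent, with densities proportional to $\exp(-\frac12\operatorname{tr}H_\beta^2)$.

We use two results of Pandey and Mehta [2]. The first is that the joint eigenvalue density is proportional to
$$e^{-\frac12\sum_j x_j^2}\prod_{i<j}(x_j-x_i)\;\operatorname{Pf}\Big[\operatorname{erf}\frac{x_j-x_i}{2\lambda}\Big]_{i,j=1}^N.\tag{2}$$
For odd $N$, the matrix is bordered antisymmetrically by a last column of ones.

To state the second, take kernels $A,K,B$, with $A$ and $B$ antisymmetric, and put
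$$\operatorname{Pf}_n(A,K,B)=\operatorname{Pf}\begin{bmatrix}A(x_i,x_j)&K(x_i,x_j)\\-K(x_j,x_i)&-B(x_i,x_j)\end{bmatrix}_{i,j=1}^n.\tag{3}$$
This is unchanged by $(A,B)\to(cA,B/c)$ and equals $\det[K(x_i,x_j)]$ when $A=B=0$. For bounded kernels, Hadamard's inequality bounds it by $C^nn^{n/2}$, which justifies the termwise operations on series below.

For $t>0$, define the following kernels, which depend on the difference of their arguments:
$$S(x)=\frac{\sin x}{\pi x},\quad A_t(x)=\frac1\pi\int_0^1a(q)\sin qx\,dq,\quad B_t(x)=\frac1\pi\int_1^\infty b(p)\sin px\,dp,\tag{4}$$
$$a(q)=q\,e^{-t(1-q^2)},\qquad b(p)=p^{-1}e^{-t(p^2-1)}.$$
We set $A_\infty=B_\infty=0$, which is the GUE case.

Fix $\Lambda>0$ and $E\in(-1,1)$, and let $\lambda=\Lambda/\sqrt N$ and $\omega=\sqrt{2N(1-E^2)}$. The $n$-level correlation functions $R_n$ satisfy, uniformly on compact sets,
$$\omega^{-n}R_n\Big(E\sqrt{2N}+\frac{x_1}\omega,\dots,E\sqrt{2N}+\frac{x_n}\omega\Big)\to\rho_n:=\operatorname{Pf}_n(A_t,S,B_t),\qquad t=2\Lambda^2(1-E^2).\tag{5}$$
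See Refs. [2,3], and Eqs. (1.5)–(1.9) of Ref. [4] for the dependence on $E$. The $\rho_n$ determine a simple, stationary, reflection-invariant point process. Its mean spacing is $\pi$, and we keep these units throughout.

## III. Exact ratio distribution for arbitrary and infinite dimension

Order the eigenvalues, choose $i$ uniformly from $\{2,\dots,N-1\}$, and let $r=(x_{i+1}-x_i)/(x_i-x_{i-1})$. If $J_N(x_1,x_2,x_3)$ denotes the density of triples of consecutive levels, then $r$ has the density
$$p_{N,\lambda}(r)=\frac1{N-2}\int_{\mathbb R}dx\int_0^\infty s\,J_N(x-s,x,x+rs)\,ds.\tag{6}$$

By the minor summation formula [13], the integral of the last two factors of Eq. (2) against a product measure $\mu^{\otimes N}/N!$ is
$$\mathcal Z[\mu]=\operatorname{Pf}\Big[\iint x^jy^k\operatorname{erf}\frac{y-x}{2\lambda}\,d\mu(x)\,d\mu(y)\Big]_{j,k=0}^{N-1}.$$
For odd $N$ the border is $\int x^jd\mu$. Placing three levels at $x_1<x_2<x_3$ and all others outside $[x_1,x_3]$ gives
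$$J_N=\frac{\partial_{w_1}\partial_{w_2}\partial_{w_3}\,\mathcal Z\big[e^{-x^2/2}\big(1_{x\notin[x_1,x_3]}dx+\sum_jw_j\delta_{x_j}\big)\big]\big|_{w=0}}{\mathcal Z[e^{-x^2/2}dx]}.\tag{7}$$
For $N=3$, Eq. (6) is the integral evaluated in Ref. [12].

For the limit $N\to\infty$, let $(x_1,x_2,x_3)=(-s_1,0,s_2)$, $I=[-s_1,s_2]$, and $L=s_1+s_2$. Define
$$\mathcal F(A,K,B)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{I^n}\operatorname{Pf}_{n+3}(A,K,B)\,dx_4\cdots dx_{n+3},\tag{8}$$
and abbreviate $\mathcal F(0,K,0)$ as $\mathcal F[K]$. By inclusion–exclusion, the densities of two consecutive spacings and of their ratio in the limiting process are
$$P_t(s_1,s_2)=\pi\mathcal F(A_t,S,B_t),\qquad p_t(r)=\int_0^\infty sP_t(s,rs)\,ds.\tag{9}$$
They integrate to one because, almost surely, every point of a stationary process has neighbors on both sides. Reflection invariance makes $P_t$ symmetric, so $p_t(r)=r^{-2}p_t(1/r)$. We write $\langle\cdot\rangle_t$ for averages with respect to $P_t$.

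The Bonferroni inequalities place $J_N$ between consecutive partial sums of its own inclusion–exclusion series. Each partial sum converges by Eq. (5), so $\omega^{-3}J_N$ converges pointwise to $P_t/\pi$ in the rescaled variables. Hence the joint density of $E=x_i/\sqrt{2N}$ and the two rescaled spacings converges, for $|E|<1$, to
$$\frac2\pi\sqrt{1-E^2}\,P_{2\Lambda^2(1-E^2)}(s_1,s_2).$$
This limit has total mass one. Scheffé's lemma therefore gives convergence in $L^1$, and the mass on $|E|\ge1$ tends to zero. We have proved the following.

**Theorem 1.** *For every $N\ge3$ and $\lambda>0$, the ratio density is given by Eqs. (6) and (7). If $\lambda=\Lambda/\sqrt N$ with $\Lambda>0$ fixed, the joint law of $(E,r)$ converges in total variation to the density $\frac2\pi\sqrt{1-E^2}\,p_{2\Lambda^2(1-E^2)}(r)$ on $(-1,1)\times(0,\infty)$. In particular, $p_{N,\lambda}$ converges in $L^1$ to*
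$$\bar p_\Lambda(r)=\frac2\pi\int_{-1}^1\sqrt{1-E^2}\;p_{2\Lambda^2(1-E^2)}(r)\,dE.\tag{10}$$

## IV. Uniform estimates for the spacing density

Since $p_t$ involves arbitrarily large spacings, we need estimates that decay with $L$. Below, $C$ and $c$ are positive constants that do not depend on $t$ or the spacings.

We shall use row operations that replace evaluation at $x_1$ or $x_3$ by a difference quotient. We therefore regard the kernels as defined on the disjoint union of $I$ and three labels $1,2,3$. The path $I$ may be complex. Let $\|\cdot\|$ be the Hilbert–Schmidt norm for arc length on $I$ and unit masses on the labels. For continuous kernels,
$$|\mathcal F(A,K,B)|\le8\exp\Big(-\operatorname{Re}\int_IK(x,x)\,dx+\sum_{j=1}^3|K(j,j)|+\tfrac12\|K\|^2+\tfrac12\|A\|\,\|B\|\Big).\tag{11}$$

To prove this, let $\Pi(w)=\sum_n\frac{(-1)^n}{n!}\int\operatorname{Pf}_n\,d\mu_w^{\otimes n}$, where $\mu_w$ is $dx$ on $I$ plus masses $w_j$ on the labels. A repeated label makes the Pfaffian vanish. Thus $\Pi$ is affine in each $w_j$, and its $w_1w_2w_3$ coefficient is $-\mathcal F$. It follows that $\mathcal F$ is a signed sum of the eight values of $\Pi$ on $\{0,1\}^3$.

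The square of $\Pi$ is the Fredholm determinant $\det(1-T)$, with $T=\left[\begin{smallmatrix}K^{\mathsf T}&B/c\\cA&K\end{smallmatrix}\right]$ for any $c>0$ [14]. Carleman's inequality gives
$$|\det(1-T)|\le\exp\big(-\operatorname{Re}\operatorname{tr}T+\tfrac12\|T\|^2\big).$$
For matrices, this follows from $|1-z|^2\le e^{-2\operatorname{Re}z+|z|^2}$ and Schur's inequality for the eigenvalues. It extends to our kernels by Riemann sums. Optimizing over $c$ proves Eq. (11).

The norms are controlled by Plancherel's identity:
$$\int_{\mathbb R}S^2=\frac1\pi,\qquad\int_{\mathbb R}A_t^2=\frac1\pi\int_0^1a^2\le\frac1{3\pi},\qquad\int_{\mathbb R}B_t^2=\frac1\pi\int_1^\infty b^2\le\frac1\pi.\tag{12}$$

*An estimate for all $t$.* Let $0<t\le\infty$ and $\varrho=\min(1,\sqrt t)$. Taking the path from $-s_1$ to $0$ to be a straight segment makes $P_t$ entire in $s_1$. Suppose that $s_2>0$, and that either $s_1>0$, or $s_1$ is complex with $|s_1|\le\varrho$.

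Each point has two rows in Eq. (3). Subtract the first row and column of $x_2$ from those of $x_1$, and extract the factor $s_1$. The resulting difference quotient acts only on $A_t$ and $S$. Their frequencies lie in $[-1,1]$, so it multiplies their Fourier transforms by a bounded factor.

On the real axis, $B_t$ is bounded uniformly in $t$, by the second mean value theorem. For real $y$ and $|z|\le\varrho$ we also have
$$|B_t(y+z)-B_t(y)|\le\frac\varrho\pi\int_1^\infty e^{-t(p^2-1)+\varrho p}\,dp\le C,\qquad b(p)e^{\varrho p}\le\frac Cp.$$
All kernels are therefore uniformly bounded. By Plancherel's identity, the labels, and the segment when it is complex, add only $O(1)$ to the squared norms. By Eq. (12), the exponent in Eq. (11) is at most $-(1-3^{-1/2})(|s_1|+s_2)/(2\pi)+C$. In both cases we obtain
$$|P_t(s_1,s_2)|\le C|s_1|\,e^{-c(|s_1|+s_2)}.\tag{13}$$

*Estimates near the GUE.* Now let $s_1,s_2>0$. We write $O_*(\varepsilon)$ for a quantity bounded by $C\varepsilon s_1^2s_2^2e^{-cL}$. Powers of $1+L$ are absorbed by decreasing $c$. In Eq. (9), such a term contributes $O(\varepsilon r^2(1+r)^{-6})$ to the ratio density.

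Take difference quotients with $x_2$ in both rows and columns of $x_1$, and likewise of $x_3$. This extracts $s_1^2s_2^2$. Each quotient multiplies a Fourier component $e^{ikx}$ by a factor of modulus at most $|k|$.

Let $S_\kappa(x)=\sin(\kappa x)/(\pi x)$ with $\frac12\le\kappa\le2$, and let $|u|_*=\sup_I(|u|+|u'|)$. Consider
$$K=S_\kappa+\sum_{j=1}^mz_j\,u_j\otimes\tilde u_j,\qquad |u_j|_*=|\tilde u_j|_*=1,\quad |z_j|=\frac1{L+3}.$$
The added kernel has trace and norm $O(m)$. For fixed $m$, the exponent in Eq. (11) is thus at most $-\kappa L/(2\pi)+O(1+\sqrt L)$. Cauchy's estimate in the $z_j$ gives, for the $m$th directional derivative,
$$d^m\mathcal F[S_\kappa](u_1\otimes\tilde u_1,\dots,u_m\otimes\tilde u_m)=O_*\Big(\prod_j|u_j|_*|\tilde u_j|_*\Big).\tag{14}$$

Finally, $a(q)\le e^{-t(1-q)}$ and $b(p)\le e^{-2t(p-1)}$. For $t\ge1$, the modified kernels therefore satisfy $\|A_t\|^2,\|B_t\|^2\le C(1+L)/t$. For a sufficiently small $c_0>0$, Eq. (11) then yields
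$$\mathcal F(zA_t,S,B_t)=O_*(1),\qquad t\ge1,\quad z\in\mathbb C,\ |z|\le c_0t.\tag{15}$$

## V. Approach to the GUE in the bulk

### A. Reduction to a second derivative

Write $\mathcal F(zA_t,S,B_t)=\sum_mz^mF_m$, and put $R_{qp}(x,y)=e^{i(qx-py)}/(2\pi)$. We claim that
$$F_m=\frac1{(m!)^2}\int d^{2m}\mathcal F[S]\big(R_{q_1p_1},\bar R_{q_1p_1},\dots,R_{q_mp_m},\bar R_{q_mp_m}\big)\prod_{j=1}^ma(q_j)b(p_j)\,dq_j\,dp_j.\tag{16}$$
Indeed, Eq. (3) is the Grassmann integral of $\exp(\theta K\chi+\frac12\theta A\theta-\frac12\chi B\chi)$. With $\theta(q)=\sum_j\theta_je^{iqx_j}$, and similarly for $\chi$,
$$\tfrac12\theta A_t\theta=\frac1{2\pi i}\int a(q)\,\theta(q)\theta(-q)\,dq,\qquad-\tfrac12\chi B_t\chi=\frac1{2\pi i}\int b(p)\,\chi(-p)\chi(p)\,dp.$$
Only equal powers of these two expressions survive the integration. Their product is $\iint ab\,(\theta R_{qp}\chi)(\theta\bar R_{qp}\chi)\,dq\,dp$, and inserting $\theta R\chi$ differentiates $\det K$ in the direction $R$. This proves Eq. (16).

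By Eq. (15) and Cauchy's estimate, $\sum_{m\ge5}F_m=O_*(t^{-5})$ for large $t$. Each integration in Eq. (16) supplies a factor $O(1/t)$, so Eq. (14) gives $F_3,F_4=O_*(t^{-6})$.

For $F_2$ we use an elementary fact: *the mixed derivative of a determinant in two rank-one directions with a common left or right factor vanishes.* This holds because every linear combination of the two directions has rank at most one, so the determinant is jointly affine in their coefficients.

The integrand of $F_2$ therefore vanishes at $p_1=p_2$. By Eq. (14) and the mean value theorem, the derivative in it is $O_*(|p_1-p_2|(p_1p_2)^C)$. This supplies one more factor $1/t$. Consequently,
$$\frac{P_t}\pi=\mathcal F[S]+\iint a(q)b(p)\,G(q,p)\,dq\,dp+O_*(t^{-5}),\qquad G=d^2\mathcal F[S](R_{qp},\bar R_{qp}).\tag{17}$$

### B. Deformations of the sine kernel

We identify the Taylor coefficients of $G$ by deforming the phase of the sine kernel. The general idea of trading such deformations for motions of the endpoints is familiar from Virasoro constraints [15].

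For $f=f_1x+f_2x^2+f_3x^3$ and a polynomial $g$ of the same form, let
$$K_{f,g}(x,y)=\frac{e^{i(f(x)-f(y))}-e^{-i(g(x)-g(y))}}{2\pi i(x-y)}.$$
Conjugation by $e^{i(f-g)/2}$ shows that
$$\mathcal F[K_{f,g}]=\Phi\Big(\frac{f+g}2\Big),\qquad\Phi(\phi):=\mathcal F\Big[\frac{\sin(\phi(x)-\phi(y))}{\pi(x-y)}\Big].$$
Let $X,Y,Z$ differentiate $\Phi$ with respect to the coefficients of $x,x^2,x^3$. Write $\partial_j=\partial/\partial f_j$ and $\bar\partial_j=\partial/\partial g_j$. For $j=1,2,3$, both act on $\mathcal F[K_{f,g}]$ as $X/2,Y/2,Z/2$, respectively.

At $f=g=\kappa x$, with $R_0=e^{i\kappa(x-y)}/(2\pi)$, we have
$$\begin{aligned}\partial_1^jK&=(i(x-y))^{j-1}R_0,&\partial_2K&=(x+y)R_0,\\\partial_1\partial_2K&=i(x^2-y^2)R_0,&\partial_3K&=(x^2+xy+y^2)R_0.\end{aligned}\tag{18}$$
The barred derivatives are the complex conjugates. Every derivative of $K$ is a polynomial multiple of $R_0$ or $\bar R_0$. By Eq. (14), every fixed derivative of $\Phi$ in $X,Y,Z$ is therefore $O_*(1)$, uniformly for $\frac12\le\kappa\le2$.

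Let $\mathcal O$ and $\mathcal O'$ be linear combinations of $\partial_1,\partial_1^2,\partial_1^3,\partial_2,\partial_1\partial_2,\partial_3$. At $f=g=\kappa x$,
$$\mathcal O\mathcal F[K]=d\mathcal F(\mathcal OK),\qquad\mathcal O\bar{\mathcal O}'\mathcal F[K]=d^2\mathcal F(\mathcal OK,\bar{\mathcal O}'K).\tag{19}$$
Indeed, every other term in the chain rule for $\mathcal O\mathcal F$ contains the direction $R_0$ together with $R_0$, $xR_0$, or $yR_0$. It vanishes by the fact in Sec. V A. This argument holds for every $g$, and $\mathcal OK$ is independent of $g$. Repeating it for $\bar{\mathcal O}'$ gives the second identity.

Now take $\kappa=1$, and set $\sigma=(p-q)/2$ and $\delta=1-(p+q)/2$. Then $R_{qp}=R_0e^{-i\sigma(x+y)-i\delta(x-y)}$. Since
$$(x+y)^2=\tfrac43(x^2+xy+y^2)-\tfrac13(x-y)^2,$$
the Taylor polynomial of $R_{qp}$ of degree two in $(\sigma,\delta)$ is $\mathcal OK$, where
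$$\mathcal O=\partial_1-\delta\partial_1^2+\Big(\frac{\delta^2}2-\frac{\sigma^2}6\Big)\partial_1^3-\frac{2\sigma^2}3\partial_3-i\sigma(\partial_2-\delta\partial_1\partial_2).$$
We apply Eq. (19) to $\mathcal O\bar{\mathcal O}$ and bound the third derivatives of $G$ by Eq. (14). With $W=Y^2-\frac43XZ$, the result is
$$G=\Big[\frac{X^2}4-\frac\delta4X^3+\Big(\frac{\delta^2}8-\frac{\sigma^2}{48}\Big)X^4+\frac{\sigma^2}4W\Big]\Phi+O_*\big((p-q)^3p^2\big).\tag{20}$$

By Watson's lemma, both $\int a(q)(1-q)^jdq$ and $\int b(p)(p-1)^jdp$ equal $j!\,(2t)^{-j-1}(1+O(1/t))$. In particular, $\iint ab\,\sigma^2=3/(32t^4)+O(t^{-5})$. Equation (17) becomes
$$\frac{P_t}\pi=\Phi+\sum_{j=2}^4c_j(t)X^j\Phi+\frac3{128t^4}W\Phi+O_*(t^{-5}),\tag{21}$$
evaluated at $\phi=x$. Here $c_2=1/(16t^2)+O(t^{-3})$ and $c_3,c_4=O(t^{-3})$.

### C. Effect on the ratio

For an increasing smooth map $\gamma$ with $\gamma(0)=0$, a change of variables in Eq. (8) gives
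$$\mathcal F[S_\kappa]\big(\gamma(x_1),0,\gamma(x_3)\big)\prod_{j=1}^3\gamma'(x_j)=\mathcal F[\Theta K_{\kappa\gamma,\kappa\gamma}],\qquad\Theta(x,y)=\frac{(x-y)\sqrt{\gamma'(x)\gamma'(y)}}{\gamma(x)-\gamma(y)}.$$
We use this in three ways.

First, dilations give $\Phi(\kappa x)=\kappa^3P_\infty(\kappa s_1,\kappa s_2)/\pi$.

Second, the maps $\gamma=x/(1-\epsilon x)=x+\epsilon x^2+\epsilon^2x^3+O(\epsilon^3)$ form a one-parameter group and have $\Theta=1$. We differentiate once and twice at $\epsilon=0$.

Third, for $\gamma=x+\epsilon x^3$ we have $\Theta=1+\epsilon(x-y)^2/2+O(\epsilon^2)$, and we differentiate once. Here $(x-y)^2S_\kappa=-(\partial_1^2+\bar\partial_1^2)K$, so Eq. (19) gives $d\mathcal F((x-y)^2S_\kappa)=-X^2\Phi/2$.

Define
$$D_1F=\partial_{s_2}(s_2^2F)-\partial_{s_1}(s_1^2F),\qquad D_2F=\partial_{s_1}(s_1^3F)+\partial_{s_2}(s_2^3F).$$
At $\phi=\kappa x$, the second and third calculations read
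$$D_1\Phi=\kappa Y\Phi,\qquad D_1^2\Phi=\kappa^2Y^2\Phi+2\kappa Z\Phi,\qquad D_2\Phi=\kappa Z\Phi-\tfrac14X^2\Phi.\tag{22}$$
All these functions are $O_*(1)$. This permits the integrations by parts and the differentiations under the integral that follow.

Let $v=\ln(s_2/s_1)$ and $\psi\in C_c^\infty(\mathbb R)$. Put
$$\{F\}=\pi\iint\psi(v)F\,ds_1ds_2,\qquad U=\langle(s_2^2-s_1^2)\psi'(v)\rangle_\infty.$$
Scaling gives $\{\Phi\}=\kappa\langle\psi\rangle_\infty$, which is linear in $\kappa$. Hence $\{X^j\Phi\}=0$ for $j\ge2$, and **the whole sum over $j$ in Eq. (21) drops out of the ratio distribution**. It does affect the spacings: Eq. (21) gives, for example, $\langle s_1^2\rangle_t=\langle s_1^2\rangle_\infty(1+1/(8t^2))+O(t^{-3})$.

Integration by parts and scaling give $\{D_2\Phi\}=-U/\kappa$. By Eq. (22), $\{Z\Phi\}=-U/\kappa^2$, and so $\{XZ\Phi\}=2U$ at $\kappa=1$.

The vector field $s_2^2\partial_{s_2}-s_1^2\partial_{s_1}$ sends $v$ to $L$ and $L$ to $s_2^2-s_1^2$. At $\kappa=1$ we therefore have $\{D_1^2\Phi\}=\langle L^2\psi''\rangle_\infty+U$, whence $\{Y^2\Phi\}=\langle L^2\psi''\rangle_\infty+3U$. Since $s_2^2-s_1^2=L^2\tanh(v/2)$, we obtain
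$$\{W\Phi\}=\Big\langle L^2\Big[\psi''(v)+\tfrac13\tanh\tfrac v2\;\psi'(v)\Big]\Big\rangle_\infty.\tag{23}$$

Let $Q(r)=\pi\int_0^\infty s\,(W\Phi)(s,rs)\,ds$. This function is continuous and is $O(r^2(1+r)^{-6})$. The density of $v$ weighted by $L^2$ is $M(e^v)$, where $M$ is the continuous function below. Equation (23) says that
$$Q(r)=\frac d{dr}\Big[rM'(r)-\frac{r-1}{3(r+1)}M(r)\Big],\qquad M(r)=r(1+r)^2\int_0^\infty s^3P_\infty(s,rs)\,ds.\tag{24}$$
This holds first in the sense of distributions. Continuity of $Q$ and $M$ then forces $M\in C^2(0,\infty)$, so it holds pointwise.

### D. The averages

Both $M(e^v)$ and $e^vQ(e^v)$ are $O(e^{-3|v|})$, and $M(r)=M(1/r)$. By cutoff and mollification, Eq. (23) extends to $\psi=e^v$ and $\psi=e^{-|v|}$. In the latter case, $\psi''=e^{-|v|}-2\delta_0$. After multiplication by $3/128$, the two results are $C_+$ and $-C_-$, where
$$C_+=\frac1{64}\int_0^\infty\frac{2r+1}{r+1}M(r)\,dr,\qquad C_-=\frac1{64}\Big[3M(1)-2\int_0^1\frac{2r+1}{r+1}M(r)\,dr\Big].\tag{25}$$
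Clearly $C_+>0$, which also shows that $Q\not\equiv0$.

For the sign of $C_-$, consider the circular unitary ensemble with one eigenangle fixed at $0$. The ordered angles have a density proportional to $\prod_{j<k}\sin^2((\theta_k-\theta_j)/2)$, which is log-concave. By Prékopa's theorem [16], the marginal density of the two spacings adjacent to $0$ is log-concave too. After rescaling, this marginal converges pointwise to $P_\infty$, because the kernel $\sin x/(\pi N\sin(x/N))$ converges locally uniformly to $S$.

Thus $P_\infty$ is log-concave and symmetric, so $P_\infty(s_1,s_2)\le P_\infty(L/2,L/2)$. It follows that
$$M(r)=\frac r{(1+r)^2}\int_0^\infty L^3P_\infty\Big(\frac L{1+r},\frac{rL}{1+r}\Big)dL\le M(1).$$
Since $(2r+1)/(r+1)<3/2$ for $r<1$, we conclude that $C_->0$. Integrating Eq. (21) as in Eq. (9) now gives our main result.

**Theorem 2.** *As $t\to\infty$, uniformly in $r>0$,*
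$$p_t(r)=p_\infty(r)+\frac3{128\,t^4}\,Q(r)+O\Big(\frac{r^2}{t^5(1+r)^6}\Big),\tag{26}$$
*where $Q\not\equiv0$ is given by Eq. (24), with spacings in units of mean $\pi$. Moreover,*
$$\langle r\rangle_t=\langle r\rangle_\infty+\frac{C_+}{t^4}+O(t^{-5}),\qquad\langle\tilde r\rangle_t=\langle\tilde r\rangle_\infty-\frac{C_-}{t^4}+O(t^{-5}),$$
*with the strictly positive constants of Eq. (25). At a fixed $E\in(-1,1)$, where $t=2\Lambda^2(1-E^2)$, both corrections and the distance $\|p_t-p_\infty\|_{L^1}$ are of exact order $\Lambda^{-8}$.*

For comparison, the formula of Ref. [12] is a constant multiple of
$$\frac{(1+\lambda^2)^{3/2}\,r(r+1)}{(r^2+r+1)^{5/2}}\Big[\int_0^z+\int_0^{rz}-\int_0^{(r+1)z}\Big]\frac{du}{(1+u^2)^3},\qquad z^2=\frac3{4\lambda^2(r^2+r+1)}.$$
Expanding the integrand through $u^8$ gives
$$p_{3,\lambda}(r)=p_{3,\infty}(r)\Big[1-\frac{45}{64\lambda^6}\Big(\frac{r^2(r+1)^2}{(r^2+r+1)^3}-\frac19\Big)+O(\lambda^{-8})\Big].\tag{27}$$
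The exponent is thus $6$ for $N=3$ and $8$ in the bulk of the infinite system.

## VI. Application to the entire spectrum

The local parameter $2\Lambda^2(1-E^2)$ vanishes at the edges, however large $\Lambda$ is. We now show that this changes the rate for $\bar p_\Lambda$.

Equation (13) and the symmetry $r\leftrightarrow1/r$ give $p_t(r)\le Cr(1+r)^{-4}$. Together with Theorem 2, this yields
$$|p_t(r)-p_\infty(r)|\le C\min(1,t^{-4})\frac r{(1+r)^4}.\tag{28}$$
Hence
$$\Gamma(r)=\int_0^\infty\sqrt t\,\big(p_t(r)-p_\infty(r)\big)\,dt\tag{29}$$
is continuous on $[0,\infty)$, with $\Gamma(0)=0$. Changing variables from $E$ to $t$ in Eq. (10) gives
$$\bar p_\Lambda-p_\infty=\frac1{\sqrt2\,\pi\Lambda^3}\int_0^{2\Lambda^2}\frac{\sqrt t\,(p_t-p_\infty)}{\sqrt{1-t/(2\Lambda^2)}}\,dt.$$
By Eq. (28), the integral equals $\Gamma(r)+O(\Lambda^{-2}r(1+r)^{-4})$. Indeed, the denominator is $1+O(t/\Lambda^2)$ for $t\le\Lambda^2$. The range $t>\Lambda^2$ contributes $O(\Lambda^{-5}r(1+r)^{-4})$ both to this integral and to $\Gamma$.

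It remains to show that $\Gamma\not\equiv0$. We do this with the eighth difference
$$\Delta_hF=\sum_{j=0}^8(-1)^j\binom8jF(jh),$$
by proving that $\varepsilon^{-4}\Delta_\varepsilon\Gamma$ has a nonzero limit as $\varepsilon\to0$.

By the symmetry of $P_t$, we have $\Delta_\varepsilon p_t=\int_0^\infty s\,\Delta_{\varepsilon s}P_t(\cdot,s)\,ds$. Equation (13) gives
$$|\Delta_hP_t(\cdot,s)|\le Ce^{-cs}\,h\min\big(1,(h/\varrho)^7\big).\tag{30}$$
For $16h\le\varrho$ this is Cauchy's estimate for the eighth derivative. Otherwise it follows from the bound on the real axis.

In particular, $\Delta_\varepsilon p_t=O(\varepsilon^8)$ uniformly for $1\le t\le\infty$. By Eq. (28), the range $t\ge1$ contributes at most
$$C\int_1^\infty\sqrt t\,\min(\varepsilon^8,t^{-4})\,dt=O(\varepsilon^5)$$
to $\Delta_\varepsilon\Gamma$. In the range $t<1$, the term $p_\infty$ contributes $O(\varepsilon^8)$. In the remaining term we set $h=\varepsilon s$ and $t=h^2\tau$, obtaining
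$$\varepsilon^{-4}\Delta_\varepsilon\Gamma=\int_0^\infty ds\,s^5\int_0^{h^{-2}}\sqrt\tau\;h^{-1}\Delta_hP_{h^2\tau}(\cdot,s)\,d\tau+O(\varepsilon).\tag{31}$$
By Eq. (30), the integrand is dominated by the integrable function $Cs^5e^{-cs}\sqrt\tau\min(1,\tau^{-7/2})$.

To find its pointwise limit, write
$$B_t(x)=e^t\Big[\frac12\operatorname{erf}\frac x{2\sqrt t}-\frac1\pi\int_0^1e^{-tp^2}\frac{\sin px}p\,dp\Big].$$
Take $t=h^2\tau$, $s_1=jh$ with $j\ge1$, and $s_2=s$. Extract $s_1$ from Eq. (8) as in the proof of Eq. (13), and let $h\to0$. All entries stay bounded, and the integrations over $[-s_1,0]$ disappear. For almost every remaining configuration, all entries converge.

The only limit that depends on $j$ or $\tau$ is that of the entry linking the second rows of $x_1$ and $x_2$. It is $B_t(s_1)\to\frac12\operatorname{erf}(j/(2\sqrt\tau))$. If this entry is replaced by zero, the two limiting rows coincide. The limiting Pfaffian is therefore proportional to it, and
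$$h^{-1}P_{h^2\tau}(jh,s)\to j\operatorname{erf}\Big(\frac j{2\sqrt\tau}\Big)\ell(s),\tag{32}$$
where $\ell$ is independent of $j$ and $\tau$. Positivity of $P_t$ and Eq. (13) give $0\le\ell(s)\le Ce^{-cs}$.

The function $\ell$ is not zero. The Bonferroni inequalities give
$$0\le\pi\rho_2(-s_1,0)-\int_0^\infty P_t(s_1,s)\,ds\le\pi\int_{-s_1}^0\rho_3(-s_1,y,0)\,dy=O(s_1^2),$$
since the same row operation shows that $\rho_3=O(s_1)$ here. Also $\rho_2=\pi^{-2}-S^2+A_tB_t$, and $A_t(s_1)\sim s_1/(3\pi)$ in our limit. Comparing with Eq. (32), and using Eq. (13) for dominated convergence, we find $\int_0^\infty\ell=1/6$.

Equation (31) therefore tends to $\mathcal I\int_0^\infty s^5\ell(s)\,ds$, where the last integral is positive and
$$\mathcal I=\int_0^\infty\sqrt\tau\sum_{j=0}^8(-1)^j\binom8j\,j\operatorname{erf}\frac j{2\sqrt\tau}\,d\tau.$$
Substituting $\tau=j^2w$ and expanding the error function gives, as $T\to\infty$,
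$$\int_0^T\sqrt\tau\,j\operatorname{erf}\frac j{2\sqrt\tau}\,d\tau=\frac{j^2T}{\sqrt\pi}-\frac{j^4\ln(T/j^2)}{12\sqrt\pi}+c_1j^4+o(1),$$
with $c_1$ independent of $j$. The eighth difference annihilates the polynomial terms, so $\mathcal I=\Delta_1(x^4\ln x)/(6\sqrt\pi)$.

The function $x^4\ln x$ is continuous on $[0,8]$, and its eighth derivative on $(0,8)$ is $-144/x^4$. The mean value theorem for finite differences gives $\mathcal I<0$. Hence $\Gamma\not\equiv0$, and we have proved the following.

**Theorem 3.** *As $\Lambda\to\infty$, the $N\to\infty$ ratio density of the entire spectrum satisfies, uniformly in $r>0$,*
$$\bar p_\Lambda(r)=p_\infty(r)+\frac{\Gamma(r)}{\sqrt2\,\pi\Lambda^3}+O\Big(\frac r{\Lambda^5(1+r)^4}\Big).$$
*The continuous function $\Gamma$ of Eq. (29) is not identically zero. In particular, $\Lambda^3\|\bar p_\Lambda-p_\infty\|_{L^1}$ converges to a finite, strictly positive constant.*

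## VII. Summary and outlook

We have extended the exact GOE–GUE ratio distribution from $N=3$ to every dimension and to the large-$N$ crossover regime. Its $L^1$ distance from the corresponding unitary distribution obeys three different laws:

| Setting | Exact order |
|---|---|
| $3\times3$ matrices | $\lambda^{-6}$ |
| $N\to\infty$, fixed bulk energy | $\Lambda^{-8}$ |
| $N\to\infty$, entire spectrum | $\Lambda^{-3}$ |

In the bulk, the leading corrections act as dilations of the spectrum, which a ratio cannot detect. For the entire spectrum, a fraction of order $\Lambda^{-3}$ of the levels lies close enough to the edges for the local parameter to be at most of order one. These levels set the rate in the late stage of the crossover.

We have not proved estimates that are uniform when $\Lambda$ grows with $N$. Theorem 3 also does not determine whether the $\Lambda^{-3}$ coefficient of a particular average, such as $\langle\tilde r\rangle$, is nonzero. It would be of interest to settle these points, and to decide whether $\langle\tilde r\rangle_t$ increases throughout the crossover.
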